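# Sharp Quantitative Optimality Conditions for Stochastic Differential Teams with Decentralized Noisy Information Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a quantitative minimum principle for teams whose members act on separate observations in additive white noise. The action spaces need not be convex, and the diffusion may be controlled. Suppose the data are of class $C^s$ in the state, $2<s\le4$, with growth and derivative bounds uniform in the actions. Then a strategy within $\varepsilon$ of the optimal cost jointly minimizes the expected generalized Hamiltonian, up to a time-integrated error $C\varepsilon^{1-2/s}$. The exponent is optimal for every $s$. Thus the exponent $1/3$ of centralized near-optimal control cannot be improved for Lipschitz second derivatives, but becomes $1/2$ for Lipschitz third derivatives. If the unobserved noise is uniformly elliptic, the diffusion is bounded and Lipschitz, and the initial state has a weighted $L^2$ density, then the exponent is $1/2$ even for bounded Borel drifts, sensors and costs.

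**Index Terms.** Team Games, Decentralized Information, Minimum Principle, Near-Optimality, Innovations.

## I. Introduction

We study how far a team strategy can violate Pontryagin's principle, given the amount by which its cost exceeds the optimum.

Charalambous and Ahmed [1] state a minimum principle for teams with noisy observations, with one conditional variational inequality for each Decision Maker (DM). They work with convex action spaces, an uncontrolled diffusion and Lipschitz laws. They assume that a minimizer exists and, for feedback strategies, a density property. Non-convex actions and controlled diffusions are listed there as open. The later papers [2], [3] use Girsanov's theorem to obtain first-order conditions in a weak formulation. For a single controller, Peng's second-order principle [4] was extended to partial observations in [5], [6]; see also [7].

These results concern exact minimizers. Under partial observation a minimizer adapted to the observations need not exist [8], and general existence theorems enlarge the class of strategies [9]. It is therefore useful to have a condition that applies to every strategy. For one fully informed controller, with non-convex actions and a controlled diffusion, Zhou [10] showed that an $\varepsilon$-optimal control satisfies Peng's condition up to $O(\varepsilon^{\nu})$ for each $\nu<1/3$. Meng and Shen [11] reached $\nu=1/3$. This is the best exponent known to us in that generality.

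The contributions of this paper are as follows.

**(a)** For $C^s$ data, $2<s\le 4$, we prove a minimum principle with error $C\varepsilon^{1-2/s}$ (Theorem 1). The Hamiltonian is minimized by all DMs jointly. The result applies to the strong feedback and innovations formulations of [1], without a density or existence assumption. For $s>3$ it improves the exponent of [10], [11] already for one fully informed controller.

**(b)** For uniformly elliptic unobserved noise and an initial density, we obtain the error $C\varepsilon^{1/2}$ with bounded Borel drifts, sensors and costs (Theorem 2).

**(c)** We show that all these exponents are optimal (Theorem 3).

Only necessary conditions are treated. Our Hamiltonian has a signaling term, familiar from [2], [6] but absent from [1]. Section V shows that it cannot be omitted.

The proof replaces Ekeland's principle and needle variations by rapid time-sharing between two strategies. In the limit, the leading perturbation is driven by a new Brownian motion, independent of the original noises. Its sign can be reversed, so the cubic term in the expansion of the cost vanishes. The limit itself is an instance of the martingale-measure relaxation [12]. The adjoint equations are essentially those of Tang [6], and at $\varepsilon=0$ Theorem 1 is a team version of his principle. The approach to innovations through pathwise uniqueness goes back to [13], and the density Hamiltonian of Theorem 2 to [14], [15].

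Section II formulates the problem, and Section III studies strong solutions and variations. Section IV contains the optimality conditions, and Section V gives two applications.

## II. Stochastic Differential Team Games

### A. Distributed System and Strategies

Let $x_0$, $W$ and $B=(B^1,\dots,B^N)$ be independent, with $W,B$ standard Brownian motions. The state $x\in\mathbb R^n$ and the observations satisfy, on $[0,T]$,

$$dx=f(t,x,u_t)\,dt+\sigma(t,x,u_t)\,dW+g(t,x,u_t)\,dB,\qquad x(0)=x_0, \tag{1}$$

$$dy^i=h^i(t,x,u_t)\,dt+dB^i,\qquad y^i(0)=0,\quad i=1,\dots,N. \tag{2}$$

DM $i$ has a separable metric action space $\mathbb A^i$. It uses $u^i_t=\mu^i(t,y^i)$, where $\mu^i$ is a progressively measurable functional. Let $\mathbb U$ be the set of $N$-tuples of such laws, and let $\mathcal G^i_t$ be the completed filtration of $y^i$. Put

$$h=(h^1,\dots,h^N),\qquad S=(\sigma,g),\qquad b=f-gh.$$

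Fix $s\in(2,4]$ and let $m=\lceil s\rceil-1$. A Borel map $c(t,x,a)$, continuous in $a$, is *of class* $\mathcal C^s$ if the following hold uniformly in $(t,a)$: $c(t,0,a)$ is bounded, the $x$-derivatives of orders $1,\dots,m$ are bounded, and those of order $m$ are $(s-m)$-Hölder.

**Assumptions 1.**

- **(A1)** The maps $f,\sigma,g,h,b$ are of class $\mathcal C^s$, and $x_0$ has moments of all orders.
- **(A2)** Either $h$ is bounded, or $g$ does not depend on $x$.
- **(A3)** The costs $\ell(t,x,a)$ and $\varphi(x)$ are of class $\mathcal C^s$, except that their bounds and Hölder constants on $\{|x|\le R\}$ may grow polynomially in $R$.

**Remark 1.** The observation equation $dy=h(t,x,y)dt+D^{1/2}(t)dB$ of [1], with $D^{\pm1/2}$ bounded, fits this model. Append $y$ to the state and observe $\int D^{-1/2}dy$. Then $g$ does not depend on the state, so $h$ may grow linearly. The case $N=1$, $h=0$, $\sigma=0$ is the classical problem of [4], [10].

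### B. Pay-off Functional and Excess Cost

Under a reference measure $\mathbb P$, let $Z=(W,y)$ be a Brownian motion independent of $x_0$. We use the completed filtration of $(x_0,Z)$. For $u\in\mathbb U$ define

$$dx=b(t,x,u_t)dt+S(t,x,u_t)dZ,\qquad \lambda_t=\int_0^t\langle h,dy\rangle-\frac12\int_0^t|h|^2dr, \tag{3}$$

and $d\mathbb P^u=e^{\lambda_T}d\mathbb P$. The pay-off is

$$J(u)=\mathbb E^u\Big[\int_0^T\ell(t,x_t,u_t)\,dt+\varphi(x_T)\Big].$$

The team and individual excess costs are

$$\varepsilon(u)=J(u)-\inf_{v\in\mathbb U}J(v),\qquad \varepsilon^i(u)=J(u)-\inf_{v^i}J(v^i,u^{-i}).$$

A strategy is *team optimal* if $\varepsilon(u)=0$, and *person-by-person optimal* if every $\varepsilon^i(u)=0$. Constants $C$ depend on the data but never on the strategies.

## III. Strong Solutions and Time-Sharing Variations

Assumptions 1 hold throughout this section.

**Lemma 1.**

1. For $u\in\mathbb U$, $\mathbb P^u$ is a probability measure under which (1), (2) hold with $B=y-\int h\,dt$. The closed-loop solution is unique in law. Each moment of $\sup_t|x_t|$ is bounded uniformly in $u$, under both $\mathbb P$ and $\mathbb P^u$.
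2. If $u^k\to u$ in $dt\times d\mathbb P$-measure, then $J(u^k)\to J(u)$.

*Proof.* Stop $\lambda$ at the first time $\tau$ when $|x|\ge R$. Under the stopped density, $x$ has drift $f$ up to $\tau$, so its stopped moments are bounded uniformly in $R$. Hence

$$\mathbb E[\lambda_\tau e^{\lambda_\tau}]=\tfrac12\mathbb E\Big[e^{\lambda_\tau}\int_0^\tau|h|^2dt\Big]\le C.$$

The stopped densities are uniformly integrable, and Girsanov's theorem applies. The same argument with $b$ in place of $f$ transforms any closed-loop solution into the unique solution of (3). This proves part 1.

For part 2 we use the following fact. Let $\Lambda_k\ge0$, and suppose $(\Lambda_k,K_k)\to(\Lambda,K)$ in law. Then

$$\mathbb E\Lambda_k=\mathbb E\Lambda=1,\quad \sup_k\mathbb E[\Lambda_kK_k^2]<\infty\quad\Longrightarrow\quad\mathbb E[\Lambda_kK_k]\to\mathbb E[\Lambda K]. \tag{4}$$

Indeed, the $\Lambda_k$ are uniformly integrable, and truncating $K_k$ at level $R$ costs $O(1/R)$. By the usual stability estimate for (3), the densities and total costs for $u^k$ converge in probability. So (4) applies. ∎

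Call a strategy *simple* if there is a deterministic partition such that $u^i_t$ on $[t_j,t_{j+1})$ is a fixed function of $y^i|_{[0,t_j]}$. The innovations of DM $i$ are

$$I^i_t=y^i_t-\int_0^t\hat h^i_r\,dr,\qquad \hat h^i_t=\mathbb E^u[h^i(t,x_t,u_t)\mid\mathcal G^i_t].$$

**Lemma 2.** For a simple strategy, (1), (2) have a unique strong solution, and $I^i$ generates $\mathcal G^i$ for every $i$. The infimum of $J$ over simple strategies equals $\inf_{\mathbb U}J$. If the $\mathbb A^i$ are compact convex subsets of Euclidean spaces, simple Lipschitz laws suffice.

*Proof.* The strong solution is constructed interval by interval. Simple laws are dense in measure, and so are simple Lipschitz laws in the convex case. The statements on infima then follow from Lemma 1.

For the innovations, fix $i$ and omit it from the notation. Regard

$$(\rho_t,\chi_t)=\mathbb E[e^{\lambda_t}(1,h^i)\mid\mathcal G^i_t]$$

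as a functional of the observation path. Then $\hat h=\chi/\rho$, and $\rho$ is a positive continuous martingale.

Take two copies $y,\bar y$ of the observation, conditionally independent given $I$. By the Yamada–Watanabe construction [16, §5.3], $I$ is Brownian in their joint filtration $\mathcal J$, and it suffices to prove $y=\bar y$. Change measure by the density $1/\rho_T(y)$, so that $y$ is a $\mathcal J$-Brownian motion. We have $\bar y=y+\int\delta\,dt$, where $\delta=\hat h(\bar y)-\hat h(y)$.

Suppose inductively that $y=\bar y$ on $[0,t_j]$. Then both copies give the same action up to $T'=t_{j+1}$. For $0<r\le1$ put

$$\tau_r=\inf\Big\{t:\int_0^t|\delta|^2\ge r^2\Big\}\wedge T',\qquad \tau_0=\lim_{r\downarrow0}\tau_r.$$

For $\eta\in[0,1]$ let $y^\eta=y+\eta\int\delta 1_{[0,\tau_r]}dt$. Let $L^\eta$ be the Girsanov density process that makes $y^\eta$ Brownian. Adjoin independent copies of $x_0$, $W$ and the other reference observations. Solve (3) with $y^\eta$ as the $i$th observation, keeping all action processes fixed.

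Under the density $L^\eta_{T'}e^{\lambda^\eta_{T'}}$, the $\eta$-derivatives satisfy

$$d\dot x=(f_x-gh_x)\dot x\,dt+S_x\dot x\,d(W,B)+g^i\delta1_{[0,\tau_r]}dt,$$

$$d\dot\lambda=\langle h_x\dot x,dB\rangle+\langle h^i,\delta\rangle1_{[0,\tau_r]}dt.$$

Here $(W,B)$ is Brownian, and $g^i$ is the block of $g$ that multiplies $dB^i$. The matrix $f_x-gh_x=b_x+g_xh$ is bounded by (A1), (A2). Therefore

$$D^\eta_t=\sup_{[0,t]}\,(1+|x^\eta|)(|\dot x|+|\dot\lambda|)$$

has expectation at most $Cr$ under that density. Consequently the martingale

$$M_t=\mathbb E\Big[\int_0^1L^\eta_{T'}e^{\lambda^\eta_{T'}}D^\eta_{T'}\,d\eta\;\Big|\;\mathcal J_t\Big]$$

has mean at most $Cr$. Integrating in $\eta$ and averaging over the adjoined variables gives, for a.e. $t\le\tau_r$,

$$|\rho_t(\bar y)-\rho_t(y)|+|\chi_t(\bar y)-\chi_t(y)|\le C\,\frac{\sup_t M_t}{\inf_{\eta,t}L_t^\eta}.$$

The denominator tends to one in probability as $r\to0$. By Doob's inequality, the right side divided by $r$ is bounded in probability. Moreover,

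$$\delta=\frac{\chi(\bar y)-\chi(y)-\hat h(y)\,(\rho(\bar y)-\rho(y))}{\rho(\bar y)}.$$

Now $\delta=0$ a.e. before $\tau_0$, and $\int_{\tau_0}^{\tau_r}(1+|\hat h(y)|^2)dt\to0$ almost surely. Hence $r^{-2}\int_0^{\tau_r}|\delta|^2dt\to0$ in probability.

This quantity equals one on $\{\tau_r<T'\}$, and these events increase as $r\downarrow0$. They are therefore null, and $y=\bar y$ on $[0,T']$. ∎

Thus the excess cost $\varepsilon(u)$ is the same in the weak, strong feedback and innovations formulations.

Next we introduce the variations. Fix $u,v\in\mathbb U$ and a measurable $\theta:[0,T]\to[0,1]$ with $\|\theta\|_{L^2}>0$. Divide $[0,T]$ into $k$ equal cells. Let $E_k$ consist of an initial segment of each cell, of length equal to the integral of $\theta$ over that cell. Then $1_{E_k}\to\theta$ weak* in $L^\infty$.

Let $u^k=v$ on $E_k$ and $u^k=u$ elsewhere. Since $E_k$ is deterministic, $u^k\in\mathbb U$. Set

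$$\eta_0=\|\theta\|_{L^2}^{1/2},\qquad \alpha=\theta/\eta_0^2,\qquad \beta=\sqrt{\theta(1-\theta)}/\eta_0.$$

Then $\|\alpha\|_{L^2}=1$ and $\|\beta\|_{L^2}^2\le\sqrt T$. For a coefficient $c$ and $|\eta|\le\eta_0$, write

$$\Delta c(t,z)=c(t,z,v_t)-c(t,z,u_t),\qquad c^\eta(t,z)=c(t,z,u_t)+\eta^2\alpha_t\Delta c(t,z).$$

Adjoin an independent copy $Z'=(W',y')$ of $Z$. With all coefficients evaluated at $x^\eta$, define

$$\begin{aligned}dx^\eta&=b^\eta dt+S^\eta dZ+\eta\beta\,\Delta S\,dZ',&x^\eta_0&=x_0,\\ d\lambda^\eta&=\langle h^\eta,dy\rangle+\eta\beta\langle\Delta h,dy'\rangle-\tfrac12\big(|h^\eta|^2+\eta^2\beta^2|\Delta h|^2\big)dt,\quad&\lambda^\eta_0&=0.\end{aligned} \tag{5}$$

By (A2), $|g(t,z,a)||h(t,z,a')|\le C(1+|z|)$. So the proof of Lemma 1 shows that $d\mathbb P^\eta=e^{\lambda^\eta_T}d\mathbb P$ is a probability measure, under which $x^\eta$ has uniformly bounded moments. Put

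$$K^\eta=\int_0^T\ell^\eta(t,x_t^\eta)\,dt+\varphi(x^\eta_T),\qquad F(\eta)=\mathbb E^\eta K^\eta.$$

**Lemma 3.** $J(u^k)\to F(\eta_0)$ as $k\to\infty$.

*Proof.* Under $u$, write the equation for $X=(x,\lambda,\int\ell\,dt)$ as $dX=\mathfrak b\,dt+\Sigma\,dZ$. Let $\mathcal A$ be the generator of $(Z,X)$. The processes $(Z,X^k)$ corresponding to $u^k$ are tight under $\mathbb P$, by the moment bounds.

For $\phi\in C_c^\infty$, the process

$$\phi(Z_t,X^k_t)-\int_0^t(\mathcal A\phi+1_{E_k}\Delta\mathcal A\phi)\,dr$$

is a martingale. The integrands are bounded, measurable in time and in the path of $Z$, and uniformly Lipschitz in $X$. So for each path of $Z$, the integral $\int_0^t(1_{E_k}-\theta)\Delta\mathcal A\phi\,dr$ tends to zero uniformly on compact sets of paths $X$.

The law of $Z$ is fixed. By Lusin's theorem, weak convergence therefore extends to bounded functionals that are measurable in $Z$ and continuous in $X$. Hence every limit point solves the martingale problem for $\mathcal A+\theta\Delta\mathcal A$.

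For such a limit, $Z$ is Brownian, and

$$X-\int(\mathfrak b+\theta\Delta\mathfrak b)\,dt-\int(\Sigma+\theta\Delta\Sigma)\,dZ$$

is a local martingale orthogonal to $Z$, with covariation $\int\theta(1-\theta)\Delta\Sigma\,\Delta\Sigma^*dt$. On an extension of the space, its differential is $\sqrt{\theta(1-\theta)}\,\Delta\Sigma\,dZ'$ for a Brownian motion $Z'$ independent of $(x_0,Z)$.

This is (5) at $\eta=\eta_0$, which has a unique strong solution. The limit law is thus identified, and (4) gives convergence of the costs. ∎

**Lemma 4.** Uniformly in $u,v,\theta$,

$$\big|F(\eta_0)-J(u)-\tfrac12F''(0)\eta_0^2\big|\le C\eta_0^s.$$

*Proof.* The densities need not be square integrable when $h$ is unbounded. We therefore use the norms

$$\|\xi\|_p=\sup_{|\eta'|\le\eta_0}\big(\mathbb E^{\eta'}|\xi|^p\big)^{1/p}.$$

Under $\mathbb P^{\eta'}$, the pair $(y,y')$ is a Brownian motion plus a drift whose supremum has bounded moments. If $h$ is bounded, so is this drift. Otherwise $g$ does not depend on $x$, and the drift enters the equation for $x^\eta$ additively. Also $\eta^2\alpha\le1$ and $|\eta|\beta\le1$.

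It follows that, for $1\le j\le m$, the formal $j$th derivative of $x^\eta$ solves a linear equation

$$d\xi=(\mathsf A\xi+\mathsf a)\,dt+\sum_l(\mathsf A^l\xi+\mathsf a^l)\,dw^l,\qquad \xi_0=0,$$

with bounded matrices and a $\mathbb P^{\eta'}$-Brownian motion $w$. The forcing terms are polynomials in the lower derivatives of $x^\eta$, the drift just described, and the coefficients and their derivatives up to order $j$. Apart from bounded factors, each term carries at most one factor $\alpha$ or $\beta$.

The Burkholder and Gronwall inequalities give, for $p\ge2$,

$$\mathbb E^{\eta'}\sup_t|\xi_t|^p\le C_p\,\mathbb E^{\eta'}\Big[\Big(\int|\mathsf a|\,dt\Big)^p+\Big(\int\sum_l|\mathsf a^l|^2dt\Big)^{p/2}\Big].$$

Only the $L^2$ norms of $\alpha$ and $\beta$ enter. Apply this estimate inductively to the formal derivatives, to the errors of the difference quotients, and to increments in $\eta$. We find that $x^\eta$ is $m$ times differentiable in every norm $\|\sup_t|\cdot|\|_p$. Its derivatives are uniformly bounded, and the $m$th is uniformly $(s-m)$-Hölder.

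The same holds for $\lambda_T^\eta$ and $K^\eta$. These are explicit integrals, with at most two factors $\alpha,\beta$ in the $dt$ terms and at most one in the stochastic terms.

Choose a version of $\lambda^\eta_T$ that is absolutely continuous in $\eta$. For $\|\xi\|_2<\infty$, Fubini's theorem gives

$$\mathbb E^{\eta}\xi-\mathbb E^{\eta'}\xi=\int_{\eta'}^{\eta}\mathbb E^r[\dot\lambda^r_T\,\xi]\,dr.$$

The right side is at most $C|\eta-\eta'|\,\|\xi\|_2$ in absolute value. Hence

$$F^{(j)}(\eta)=\mathbb E^\eta\big[(\partial_\eta+\dot\lambda^\eta_T)^jK^\eta\big],\qquad j\le m,$$

and $F^{(m)}$ is $(s-m)$-Hölder with a uniform constant.

Finally, replacing $Z'$ by $-Z'$ in (5) exchanges $\eta$ and $-\eta$, and leaves $u,v$ unchanged. So $F$ is even. Thus $F'(0)=0$, and also $F'''(0)=0$ when $m=3$. Since $F(0)=J(u)$, Taylor's formula proves the lemma. ∎

## IV. Optimality Conditions for Arbitrary Strategies

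We first define the Hamiltonian system of a strategy $u\in\mathbb U$. Work under $\mathbb P^u$ and put $Z^u=(W,B)$. Coefficients without arguments are evaluated at $(t,x_t,u_t)$. Let $S^j$ be the columns of $S$, and let $A=f_x-gh_x$.

The Hamiltonian is

$$\mathbb H(t,z,a)=\langle\psi_t,f(t,z,a)\rangle+\operatorname{tr}\big(q_t^*S(t,z,a)\big)+\langle\zeta_t,h(t,z,a)\rangle+\ell(t,z,a), \tag{6}$$

where $\zeta_t=\kappa_t-g^*\psi_t$. The processes $\psi$, $q=(q^W,q^B)$ and $\zeta$ are held fixed when $\mathbb H$ is differentiated in the state. The adjoint equations are

$$dY=-\ell\,dt+\langle\kappa^W,dW\rangle+\langle\kappa,dB\rangle,\qquad Y_T=\varphi(x_T), \tag{7}$$

$$d\psi=-\mathbb H_x\,dt+q\,dZ^u,\qquad\psi_T=\varphi_x(x_T), \tag{8}$$

$$\begin{aligned}dP=-\Big[&A^*P+PA+\sum_j\big(S_x^{j*}PS^j_x+Q^jS^j_x+S_x^{j*}Q^j\big)\\&+\mathbb H_{xx}+q^Bh_x+(q^Bh_x)^*\Big]dt+\sum_jQ^j\,dZ^{u,j},\qquad P_T=\varphi_{xx}(x_T).\end{aligned} \tag{9}$$

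Note that $\mathbb H_x=A^*\psi+\sum_jS_x^{j*}q^j+h_x^*\kappa+\ell_x$. Solved in this order, (7)–(9) are linear equations with bounded coefficients. Martingale representation holds for $Z^u$, since it is preserved by Girsanov transformations.

By the $L^p$ theory of Lipschitz backward equations [17], the solutions exist and are unique. The suprema of $Y,\psi,P$ and the $L^2[0,T]$ norms of the martingale integrands have moments of all orders, bounded uniformly in $u$.

The generalized Hamiltonian is

$$\mathcal H(t,a)=\mathbb H(t,x_t,a)+\tfrac12\operatorname{tr}\big[(S(t,x_t,a)-S)^*P_t\,(S(t,x_t,a)-S)\big].$$

**Definition 1.** The *team gap* of $u$ at time $t$ is

$$\gamma_u(t)=\sup_{w}\ \mathbb E^u\big[\mathcal H(t,u_t)-\mathcal H(t,w)\big]\ge0, \tag{10}$$

where $w=(w^1,\dots,w^N)$, and each $w^i$ is an $\mathbb A^i$-valued $\mathcal G^i_t$-measurable random variable. The *individual gap* $\gamma^i_u(t)$ is the same supremum with $w^{-i}=u^{-i}_t$.

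For a.e. $t$, the expectation in (10) is continuous in $w$ under convergence in probability. So the supremum may be taken over a countable dense family of tuples measurable at rational times before $t$. Hence $\gamma_u$ is measurable. Selecting at each time the first nearly maximizing tuple defines a strategy. Therefore, for bounded measurable $\theta\ge0$,

$$\int_0^T\theta\gamma_u\,dt=\sup_{v\in\mathbb U}\int_0^T\theta_t\,\mathbb E^u[\mathcal H(t,u_t)-\mathcal H(t,v_t)]\,dt. \tag{11}$$

### A. Necessary Conditions with Smooth Data

**Theorem 1** (Quantitative team minimum principle). Under Assumptions 1, there is a constant $C$ such that every $u\in\mathbb U$ satisfies

$$\int_0^T\gamma_u(t)\,dt+\Big(\int_0^T\min\{\gamma_u(t),1\}^2dt\Big)^{1/2}\le C\,\varepsilon(u)^{1-2/s}. \tag{12}$$

The excess cost may equivalently be measured against strong feedback strategies or against innovations strategies.

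*Proof.* The last assertion is Lemma 2. We prove (12) in two steps.

*Step 1: computation of $F''(0)$.* At $\eta=0$ put

$$x_1=\dot x,\qquad x_2=\tfrac12\ddot x,\qquad R_1=\dot\lambda,\qquad R_2=\tfrac12(\ddot\lambda+\dot\lambda^2).$$

Write $g_t,h_t$ for the coefficients along $(x,u)$, and let $\bar b(t,z,a)=b(t,z,a)+g(t,z,a)h_t$. Then $\bar b_x=A$. For a map $c$, abbreviate

$$[c]=\tfrac12c_{xx}(x_1,x_1)+\alpha\,\Delta c.$$

Differentiating (5) and substituting $dy=dB+h_t\,dt$ gives

$$\begin{aligned}dx_1&=Ax_1dt+S_xx_1\,dZ^u+\beta\Delta S\,dZ',\\ dx_2&=(Ax_2+[\bar b])dt+(S_xx_2+[S])\,dZ^u+\beta(\Delta S)_xx_1\,dZ',\\ dR_1&=\langle h_xx_1,dB\rangle+\beta\langle\Delta h,dy'\rangle,\\ dR_2&=\langle h_xx_2+[h]+R_1h_xx_1,dB\rangle+\beta\langle(\Delta h)_xx_1+R_1\Delta h,dy'\rangle.\end{aligned}$$

All four processes start at zero, and $R_1,R_2$ are martingales. Define

$$U=R_2Y+R_1\langle\psi,x_1\rangle+\langle\psi,x_2\rangle+\tfrac12\langle Px_1,x_1\rangle.$$

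The formula for $F''$ in the proof of Lemma 4 becomes

$$\tfrac12F''(0)=\mathbb E^u\Big[U_T+\int_0^T\big(R_2\ell+R_1\ell_xx_1+\ell_xx_2+[\ell]\big)dt\Big].$$

By Itô's formula, the drifts of the four summands of $U$ are, in order,

$$\begin{aligned}&-R_2\ell+\langle\kappa,h_xx_2+[h]+R_1h_xx_1\rangle,\\ &-R_1\big(\ell_xx_1+\langle\kappa,h_xx_1\rangle\big)+\langle q^Bh_xx_1,x_1\rangle+\langle\psi,(g_xx_1)(h_xx_1)+\beta^2\Delta g\,\Delta h\rangle,\\ &-\ell_xx_2-\langle\kappa,h_xx_2\rangle+\langle\psi,[\bar b]\rangle+\operatorname{tr}(q^*[S]),\\ &-\tfrac12\mathbb H_{xx}(x_1,x_1)-\langle q^Bh_xx_1,x_1\rangle+\tfrac12\beta^2\operatorname{tr}(\Delta S^*P\Delta S).\end{aligned}$$

The stochastic integrals are martingales, by the moment bounds. As functions of $(z,a)$,

$$f-g_th=\bar b+(g-g_t)(h-h_t)-g_th_t.$$

Hence

$$[\mathbb H]=\langle\psi,[\bar b]+(g_xx_1)(h_xx_1)+\alpha\Delta g\,\Delta h\rangle+\operatorname{tr}(q^*[S])+\langle\kappa,[h]\rangle+[\ell].$$

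Adding the four drifts to the running terms now yields

$$\tfrac12F''(0)=\mathbb E^u\int_0^T\Big\{\alpha\,\Delta\mathcal H+(\beta^2-\alpha)\Big(\langle\psi,\Delta g\,\Delta h\rangle+\tfrac12\operatorname{tr}(\Delta S^*P\Delta S)\Big)\Big\}dt,$$

where $\Delta\mathcal H=\mathcal H(t,v_t)-\mathcal H(t,u_t)$.

We have $\eta_0^2(\beta^2-\alpha)=-\theta^2$ and $\int\theta^2dt=\eta_0^4\le C\eta_0^s$. So Lemmas 3 and 4 give

$$\Big|\lim_kJ(u^k)-J(u)-\int_0^T\theta\,\mathbb E^u\Delta\mathcal H\,dt\Big|\le C\|\theta\|_{L^2}^{s/2}. \tag{13}$$

*Step 2: choice of $\theta$.* Write $\varepsilon=\varepsilon(u)$. Since $J(u^k)\ge J(u)-\varepsilon$, (11) and (13) imply

$$\int_0^T\theta\gamma_u\,dt\le\varepsilon+C\|\theta\|_{L^2}^{s/2}\qquad\text{whenever }0\le\theta\le1. \tag{14}$$

If $\varepsilon=0$, let a constant $\theta$ tend to zero. If $\varepsilon>1$, take $\theta=1$ and use the boundedness of $J$.

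For $0<\varepsilon\le1$, the choice $\theta=\varepsilon^{2/s}$ bounds the first term of (12). Denote the second term by $G$. If $G\le\varepsilon^{2/s}$ we are done, because $2/s\ge1-2/s$. Otherwise take $\theta=\varepsilon^{2/s}\min\{\gamma_u,1\}/G$. Then (14) gives $\varepsilon^{2/s}G\le(1+C)\varepsilon$. ∎

**Corollary 1** (Person-by-person and exact optimality). Suppose Assumptions 1 hold.

1. Inequality (12) holds with $\gamma^i_u$ and $\varepsilon^i(u)$ in place of $\gamma_u$ and $\varepsilon(u)$.
2. If $u$ is team optimal, then for a.e. $t$ the tuple $u_t$ is a global solution of the static team problem with cost $\mathcal H(t,\cdot)$ and information $\mathcal G^1_t,\dots,\mathcal G^N_t$.
3. If $u$ is person-by-person optimal, then for a.e. $t$, every $i$ and every $a\in\mathbb A^i$,
$$\mathbb E^u[\mathcal H(t,a,u^{-i}_t)-\mathcal H(t,u_t)\mid\mathcal G^i_t]\ge0\quad\text{a.s.}$$

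*Proof.* For part 1, repeat the proof with $v^{-i}=u^{-i}$. Part 2 says that $\gamma_u=0$. For part 3, let $w^i$ equal $a$ on an event of $\mathcal G^i_t$ and $u^i_t$ elsewhere. ∎

Part 2 is strictly stronger than part 3. Take no dynamics, $\mathbb A^1=\mathbb A^2=[-1,1]$ and $\ell=(u^1)^2+(u^2)^2-3u^1u^2$. Then $u=0$ has zero individual gaps and team gap one.

### B. Necessary Conditions with Measurable Data

Elliptic noise that no DM observes can replace smoothness. In this subsection Assumptions 1 are replaced by the following.

**Assumptions 2.**

- **(B1)** The maps $f,\sigma,g,h,\ell,\varphi$ are bounded and Borel, and continuous in the action.
- **(B2)** The maps $\sigma,g$ are uniformly Lipschitz in $x$, and $\sigma\sigma^*\ge c_0I$ for some $c_0>0$.
- **(B3)** The initial state has a density $\pi_0\in\mathsf H=L^2(\mathbb R^n,(1+|x|^2)^ndx)$.

We now construct the weak solution by solving $dx=S\,dZ$ under $\mathbb P$. The density $\Lambda$ is the stochastic exponential of

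$$\int\langle\sigma^*(\sigma\sigma^*)^{-1}b,dW\rangle+\int\langle h,dy\rangle.$$

By uniqueness in law, this gives the same $J$ when both sets of assumptions hold.

Let $\mathsf V$ be the space of functions in $\mathsf H$ whose gradient is in $\mathsf H$, so that $\mathsf V\subset\mathsf H\subset\mathsf V'$. Define

$$L^a_t\pi=\tfrac12\sum_{j,l}\partial_j\partial_l\big((SS^*)_{jl}\pi\big)-\operatorname{div}(f\pi),\qquad M^a_t\pi=h\pi-\operatorname{div}(g\pi),$$

with coefficients evaluated at $(t,\cdot,a)$ and the last divergence taken columnwise. These operators are uniformly bounded from $\mathsf V$ into $\mathsf V'$ and into vectors over $\mathsf H$, respectively. Integration by parts and (B2) give

$$2\langle L^a_t\pi,\pi\rangle+|M^a_t\pi|_{\mathsf H}^2\le-\tfrac{c_0}2|\pi|^2_{\mathsf V}+C|\pi|^2_{\mathsf H}.$$

By the variational theory [18], [19], the equation

$$d\xi=(L^{u_t}_t\xi+\mathsf f)\,dt+(M^{u_t}_t\xi+\mathsf g)\cdot dy \tag{15}$$

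has a unique solution for $\xi_0\in\mathsf H$ and square integrable $y$-progressive forcing. It satisfies

$$\mathbb E\sup_t|\xi_t|^2_{\mathsf H}+\mathbb E\int_0^T|\xi|^2_{\mathsf V}dt\le C\Big(|\xi_0|^2_{\mathsf H}+\mathbb E\int_0^T\big(|\mathsf f|^2_{\mathsf V'}+|\mathsf g|^2_{\mathsf H}\big)dt\Big). \tag{16}$$

Let $\pi$ solve (15) from $\pi_0$ with zero forcing. Write $(\cdot,\cdot)$ for the unweighted pairing on $\mathbb R^n$. Pairing with a bounded function is continuous on $\mathsf H$.

**Lemma 5.** $J(u)=\mathbb E\big[\int_0^T(\pi_t,\ell(t,\cdot,u_t))\,dt+(\pi_T,\varphi)\big]$.

*Proof.* It suffices to show that $(\pi_t,\phi)=\mathbb E[\Lambda_t\phi(x_t)\mid y_r,\,r\le t]$ for bounded continuous $\phi$. For coefficients smooth in $x$, this is the Zakai representation [18], [19].

In general, mollify $b,\sigma,g,h$ in $x$. The coefficients and the first derivatives of $\sigma,g$ converge boundedly almost everywhere. So the solutions of (15) converge, by (16). The reference states $x^{(j)}$ converge to $x$ in mean square, uniformly in time.

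Apply the smooth case and (16) with $b=h=0$. For bounded $y$-progressive random fields $\phi$ this gives

$$\mathbb E\int_0^T|\phi(t,x^{(j)}_t)|\,dt\le C\Big(\mathbb E\int_0^T\!\!\int|\phi(t,z)|^2(1+|z|^2)^{-n}dz\,dt\Big)^{1/2}.$$

The bound passes to $x$, first for fields continuous in $z$ and then by a monotone class argument. Approximating $b,h$ in this norm by continuous fields shows that the mollified $b,h$ along $x^{(j)}$ converge in measure to $b,h$ along $x$. They are bounded, so the densities converge in $L^2$, and the identity passes to the limit. ∎

For $\xi_0=0$, estimate (16) and the Riesz representation theorem give unique $y$-progressive processes $\mathsf p\in L^2(\mathsf V)$ and $\mathsf q\in L^2(\mathsf H)$ such that

$$\mathbb E\Big[\int_0^T(\xi_t,\ell(t,\cdot,u_t))\,dt+(\xi_T,\varphi)\Big]=\mathbb E\int_0^T\big(\langle\mathsf f,\mathsf p\rangle+\langle\mathsf g,\mathsf q\rangle\big)dt \tag{17}$$

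for all forcings in (15). Their norms are bounded uniformly in $u$. The density Hamiltonian is

$$\mathcal K(t,a)=\langle L^a_t\pi_t,\mathsf p_t\rangle+\langle M^a_t\pi_t,\mathsf q_t\rangle+(\pi_t,\ell(t,\cdot,a)).$$

Define $\tilde\gamma_u$ by (10), with $\mathcal K$ and $\mathbb E$ in place of $\mathcal H$ and $\mathbb E^u$. The map $\mathcal K$ is continuous in $a$, because $\sigma_x$ and $g_x$ are weak* continuous in $a$. So the analogue of (11) holds.

**Theorem 2** (Measurable data). Under Assumptions 2, every $u\in\mathbb U$ satisfies

$$\int_0^T\tilde\gamma_u\,dt\le C\,\varepsilon(u)^{1/2}.$$

If Assumptions 1 also hold, then $\int_0^T\tilde\gamma_u\,dt=\int_0^T\gamma_u\,dt$.

*Proof.* Take a constant $\theta\in(0,1]$, and let $\pi^k$ be the density for the time-shared strategy $u^k$. Then $\pi^k-\pi$ solves (15) with forcing $1_{E_k}(\Delta L\,\pi^k,\Delta M\,\pi^k)$. By Lemma 5 and (17),

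$$J(u^k)-J(u)=\mathcal D(1_{E_k}\pi^k),$$

where

$$\mathcal D(\xi)=\mathbb E\int_0^T\big(\langle\Delta L\,\xi,\mathsf p\rangle+\langle\Delta M\,\xi,\mathsf q\rangle+(\xi,\Delta\ell)\big)dt.$$

This linear functional has norm at most $C$ on $L^2(\mathsf V)$.

By (16), a subsequence of $\pi^k$ converges weakly in $L^2(\mathsf V)$ to some $\pi^\theta$ of norm at most $C$. Let $\bar\pi^k$ be $\pi^k$ frozen at the left endpoint of each cell. The equation for $\pi^k$ gives

$$\mathbb E\int_0^T|\pi^k-\bar\pi^k|^2_{\mathsf V'}\,dt\le C/k.$$

Since $1_{E_k}-\theta$ has mean zero on each cell, $(1_{E_k}-\theta)\bar\pi^k\to0$ weakly in $L^2(\mathsf V')$. Together with boundedness, this shows that $1_{E_k}\pi^k\to\theta\pi^\theta$ weakly in $L^2(\mathsf V)$.

The solution map of (15) is bounded and linear. Hence $\pi^\theta-\pi$ solves (15) with forcing $\theta(\Delta L\,\pi^\theta,\Delta M\,\pi^\theta)$, and its norm is at most $C\theta$. Along the subsequence,

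$$-\varepsilon(u)\le\lim_kJ(u^k)-J(u)=\theta\mathcal D(\pi^\theta)=\theta\mathcal D(\pi)+O(\theta^2). \tag{18}$$

Optimizing over $v$ gives $\int\tilde\gamma_u\,dt\le\varepsilon(u)/\theta+C\theta$. Choose $\theta=\min\{\varepsilon(u)^{1/2},1\}$, or let $\theta\to0$ if $\varepsilon(u)=0$.

If Assumptions 1 also hold, the terms linear in $\theta$ in (13) and (18) agree for every $v$. So the integrated gaps are equal. ∎

### C. Sharpness of the Exponents

**Theorem 3.** For each $s\in(2,4]$, there are a problem satisfying Assumptions 1 and strategies $u_r$ with $0<\varepsilon(u_r)\to0$ such that

$$\int_0^T\gamma_{u_r}dt\ge2\,\varepsilon(u_r)^{1-2/s}.$$

For $s=4$ the data are polynomial. The exponent in Theorem 2 is also optimal.

*Proof.* Take $N=1$, $T=1$, $\mathbb A^1=[0,1]^2$, $h=\ell=0$ and $x_0=0\in\mathbb R^2$. With subscripts denoting coordinates, let

$$dx_1=u_1\,dW,\qquad dx_2=u_2\,dt,\qquad\varphi(x)=(x_2^2-x_1^2)^2|x|^{s-4},\quad\varphi(0)=0.$$

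The function $\varphi$ is homogeneous of degree $s$ and smooth off the origin, so (A3) holds. The optimal cost is zero.

The constant strategy $u_r=(0,r)$, $0<r\le1$, has excess cost $r^s$. Along it $q=0$ and $P=\varphi_{xx}(0,r)$, so $P_{11}=(s-8)r^{s-2}$. Comparison with the action $(1,r)$ gives

$$\gamma_{u_r}\ge\tfrac12(8-s)r^{s-2}\ge2r^{s-2}.$$

For Theorem 2, take $dx=u\,dt+dW$ with $u\in[-1,1]$ and $x_0$ standard normal. Let $T=1$, $h=\ell=0$ and $\varphi=-\cos x$. Both sets of assumptions hold. For small $r>0$, the strategy $u\equiv r$ has excess cost $e^{-1}(1-\cos r)$. Comparison with the action $-1$ shows that its gap is at least $e^{-1}\sin r$. ∎

The first example is unaffected if $W$ is replaced by $B$, or if $\varphi$ is multiplied by a nonnegative smooth cut-off equal to one near the origin. So at $s=3$ it shows that $1/3$ is optimal in the classical fully informed problem too.

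## V. Applications in Sensing and Control

### A. Controlled Sensing and the Signaling Term

Let $T=1$ and $\mathbb A^1=\mathbb A^2=[-1,1]$. The state is $(\vartheta,\xi)$, where $\vartheta=\pm1$ is a constant fair sign, $d\xi=u^1dt$ and $\xi_0=1$. Take

$$h^1=0,\qquad h^2=\vartheta\xi,\qquad\ell=(u^1)^2+(u^2-\vartheta)^2,\qquad\varphi=0,$$

with $h^2$ smoothly cut off outside the reachable set.

For deterministic $u^1$, the best reply is $u^2_t=\tanh\int_0^t\xi\,dy^2$. The resulting cost is

$$\int_0^1\Big[(u^1_t)^2+\mathsf e\Big(\int_0^t\xi_r^2\,dr\Big)\Big]dt.$$

Here $\mathsf e(r)=\mathbb E(1-\hat\vartheta_r^2)$, with $\hat\vartheta_r=\tanh(r\vartheta+B_r)$. The filter equation gives $\mathsf e'(r)=-\mathbb E(1-\hat\vartheta_r^2)^2<0$.

This cost has a minimizer, by weak compactness and lower semicontinuity. The minimizer is not zero, since a small positive constant does better. Because $y^1$ is independent of $(\vartheta,B^2)$, a random $u^1$ cannot lower the cost. We thus obtain a team optimal pair with $u^1\ne0$. It is Lipschitz, and it is adapted to the innovations because $du^2=(1-(u^2)^2)\xi\,dI^2$.

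Suppose now that $\langle\zeta,h\rangle$ is deleted from (6), as in the Hamiltonian of [1]. Then the $\xi$-component of $\psi$ vanishes, and the conditional inequality for DM 1 forces $u^1=0$. The signaling term is therefore needed, even for innovations strategies.

### B. Successive Improvement of Team Strategies

Let Assumptions 1 hold, and put $\Gamma(u)=\int_0^T\gamma_u\,dt$. This quantity is bounded uniformly in $u$. If $\Gamma(u)>0$, choose $v$ attaining at least half of it in (11). Time-share with the constant fraction $\theta=c\,\Gamma(u)^{2/(s-2)}$. For a small fixed $c$ and sufficiently large $k$, (13) gives

$$J(u^k)\le J(u)-\tfrac c4\,\Gamma(u)^{s/(s-2)}.$$

Since $J$ is bounded, one of the first $M$ iterates of this step has $\Gamma\le CM^{-(1-2/s)}$. For $\mathcal C^4$ data the rate is $M^{-1/2}$, with no convexity assumption.

## VI. Conclusions and Future Work

The minimum principle for teams with noisy observations is the case $\varepsilon=0$ of an inequality valid for every strategy. The optimal exponent is $1-2/s$ under Assumptions 1 and $1/2$ under Assumptions 2. Three questions remain open here.

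**(F1)** Which exponents hold when the unobserved noise is hypoelliptic rather than elliptic?

**(F2)** Can the estimate be extended to observation noises with singular joint covariance, where the reference measure of Section II is unavailable?

**(F3)** Under which conditions does a small team gap imply a small excess cost when signaling is present?
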